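# When is misspecified linear extremile regression root $n$ consistent? Minimax rates for supervised and semi-supervised learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear extremile regression (Jiang and Yu, 2023) integrates the coefficients of linear quantile regression against a known weight. For a bounded response and no covariates, this integral can be estimated at rate $n^{-1/2}$ whatever the distribution. We ask whether the same holds in a misspecified linear model. It does if and only if the covariate mean stays away from all hyperplanes spanned by the covariate support. For continuous designs and $s$-Hölder conditional densities, the minimax rate of the fitted extremile is $n^{-1/2}$ at the covariate mean and $n^{-(s+1)/(2s+6)}$ at every other point, in every dimension. For one covariate we find the rate for every bounded design, with no regularity condition on the conditional law. For two or more continuous covariates, uniform consistency is impossible in that generality. Unlabeled data improve none of these rates. They do help when the conditional law is unimodal and of bounded variation in a single covariate: with $N$ unlabeled points the minimax rate is $n^{-1/3}+(n+N)^{-1/6}$.

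## 1. Introduction

Many measures of tail risk are weighted averages of quantiles. The extremile (Daouia, Gijbels and Stupfler, 2019, 2022) is one of them. For a response $Y$ with quantile function $q_u$, the extremile of order $\tau\in(0,1)$ is
$$\xi_\tau=\int_0^1q_uJ_\tau(u)\,du. \tag{1.1}$$
Here $J_\tau(u)=ru^{r-1}$ with $r=\log(1/2)/\log\tau$ when $\tau\ge1/2$, and $J_\tau(u)=J_{1-\tau}(1-u)$ otherwise.

Jiang and Yu (2023) brought in covariates by replacing $q_u$ with the coefficient $\gamma_u$ of linear quantile regression (Koenker and Bassett, 1978):
$$\beta_\tau=\int_0^1\gamma_uJ_\tau(u)\,du. \tag{1.2}$$
They expand $\gamma_u$ in a fixed finite basis. When the model is misspecified, their target is the minimizer of the integrated check loss over that basis. Assuming a nonsingular Hessian, they prove $\sqrt n$-consistency and show that unlabeled data can reduce the variance. See also Jiang, Yu and Wang (2025).

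Without covariates, neither the basis nor the Hessian condition is needed. If $|Y|\le1$, the empirical quantile function satisfies
$$E\int_0^1|\hat q_u-q_u|\,du=E\int_{-1}^1|\hat F(y)-F(y)|\,dy\le n^{-1/2}. \tag{1.3}$$
A single quantile is hard to estimate where the density is small, but few levels are affected, and integration removes the difficulty. Does integration do the same for (1.2) when the linear model is only a working model?

Earlier theory excludes the difficulty by assumption. Koenker and Portnoy (1987) and Gutenbrunner and Jurečková (1992) treat integrals of regression quantiles in correctly specified models. Angrist, Chernozhukov and Fernández-Val (2006) allow misspecification, with a positive definite Hessian on a closed set of levels in $(0,1)$. Knight (1998) obtains nonstandard rates at a single level, of the kind that (1.3) averages out. Chetverikov, Liu and Tsyvinski (2022) avoid linear quantiles by regressing the weighted average of the true conditional quantiles on the covariates, which gives a different parameter. We know of no minimax theory for (1.2) under misspecification.

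A second question concerns unlabeled covariates. In regular finite-dimensional working models they improve the asymptotic variance and leave the rate unchanged (Chakrabortty and Cai, 2018; Azriel et al., 2022; Song, Lin and Zhou, 2023). If (1.2) is not $\sqrt n$-estimable, they might do more.

The contributions are the following.

(i) We characterize the designs for which $\beta_\tau$ is $\sqrt n$-estimable. We find the minimax rate for continuous designs at every smoothness, and for all designs with one covariate. Upper and lower bounds agree up to constants.

(ii) We show that unlabeled data change the rate itself under unimodality, and we give a reweighted estimator that is rate optimal for every amount of unlabeled data.

(iii) We give one fixed law at which the supervised estimator converges at rate $n^{-1/4}$ to a non-Gaussian limit.

Section 2 treats supervised learning and Section 3 semi-supervised learning. Section 4 gives the example, and Section 5 concludes. The proofs are in the Appendix.

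## 2. The working linear extremile regression and its estimation

### 2.1. The target parameter

Let $X\in\mathbb R^d$ with $d\ge1$. Write $Z=(1,X^\top)^\top$ and $z=(1,x^\top)^\top$, and put $\mu=EX$, $m=EZ$, $\Sigma=E(ZZ^\top)$ and $e_0=(1,0,\dots,0)^\top$. The following condition is assumed throughout.

**C1**: $X\in[-1,1]^d$, $Y\in[-1,1]$, and $\Sigma$ is nonsingular.

With $\rho_u(y)=y\{u-I(y<0)\}$, define
$$R_u(\gamma)=E\rho_u(Y-Z^\top\gamma),\qquad V(u)=\min_\gamma R_u(\gamma),\qquad \gamma_u\in\arg\min_\gamma R_u(\gamma).$$
The target is $\beta_\tau$ in (1.2). It is the working parameter of Jiang and Yu with the restriction to a basis removed. If minimizers are not unique, fix any measurable selection for each law. All results hold for every such choice.

Let $u_*=\min(u,1-u)$ and $c_0=\min_{|v|=1}E|v^\top Z|\in(0,1]$. We have $R_u(\gamma)\ge u_*(c_0|\gamma|-1)$, and one of $R_u(\pm e_0)$ is at most $2u_*$. Hence
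$$0\le V(u)\le2u_*,\qquad|\gamma_u|\le3/c_0. \tag{2.1}$$

### 2.2. Supervised learning

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, and let $\hat R_u$ be the empirical version of $R_u$. Take any measurable path $\tilde\gamma_u$ with
$$\int_0^1\{\hat R_u(\tilde\gamma_u)-\min_\gamma\hat R_u(\gamma)\}\,du\le1/n. \tag{2.2}$$
The ordinary regression quantiles qualify. So does the estimator of Jiang and Yu with a polynomial basis whose degree is raised until (2.2) holds.

Fix a constant $A\ge4/c_0$, let $\Pi$ be the projection onto the ball $\{|\gamma|\le A\}$, and set
$$\hat\beta_\tau=\int_0^1\Pi(\tilde\gamma_u)J_\tau(u)\,du. \tag{2.3}$$

### 2.3. Large sample properties

Some of the results use the following conditions.

**C2**: $X$ has a density bounded away from zero and infinity on $[-1,1]^d$.

**C3**: The conditional density $f(y|x)$ exists and has Hölder norm of order $s\ge0$ at most $L$ on $[-1,1]^d\times\mathbb R$. For $s=0$ this means $f\le L$.

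**Remark 2.1.** For $s>0$, the Hölder norm bounds the derivatives up to order $k=\lceil s\rceil-1$ and the $(s-k)$-Hölder constants of those of order $k$. No lower bound on $f$ is imposed, just as none is imposed in (1.3).

Fix the law of $X$. Let $\mathcal P$ be the class of all conditional laws on $[-1,1]$, and let $\mathcal P_s$ be the subclass satisfying C3. For either class $\mathcal Q$, put
$$\mathcal R_n(\mathcal Q)=\inf_{\hat\beta}\sup_{\mathcal Q}E|\hat\beta-\beta_\tau|,$$
and let $\mathcal R_n(\mathcal Q;\ell)$ be the corresponding risk for $\ell^\top\beta_\tau$. The estimators in the infimum may use the law of $X$, so the lower bounds of this section hold with any amount of unlabeled data.

Constants $c,C$ may depend on $\tau,d,s,L,A$ and the law of $X$. They do not depend on $n$ or on the conditional law. In lower bounds, $L$ exceeds a constant determined by $s$ and the law of $X$.

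The fit at the covariate mean behaves as in (1.3).

**Proposition 2.1.** *We have $m^\top\beta_\tau=EY+\int_0^1V\,dJ_\tau$, and*
$$\mathcal R_n(\mathcal P;m)\asymp\mathcal R_n(\mathcal P_s;m)\asymp n^{-1/2}.$$

This proposition is elementary. The special role of the mean covariate goes back to Bassett and Koenker (1982); see also Jurečková, Schindler and Picek (2017).

For the whole vector $\beta_\tau$, the answer depends on the geometry of the design. Define
$$\Delta=\inf\operatorname{dist}\{\mu,\operatorname{aff}(x_1,\dots,x_d)\},$$
where the infimum is over affinely independent points $x_1,\dots,x_d$ in the support of $X$.

**Theorem 2.1.** *If $\Delta>0$, then $\sup_{\mathcal P}E|\hat\beta_\tau-\beta_\tau|\le Cn^{-1/2}$. If $\Delta=0$, then $\sqrt n\,\mathcal R_n(\mathcal P_s)\to\infty$ for every $s\ge0$.*

For $d=1$, $\Delta>0$ means that $\mu$ lies in a gap of the support. For $d\ge2$, $\Delta=0$ whenever the support has an interior point. The next two theorems measure the resulting loss.

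**Theorem 2.2.** *Suppose that C2 holds. For every $s\ge0$ and every fixed $x\ne\mu$,*
$$\mathcal R_n(\mathcal P_s;z)\asymp\mathcal R_n(\mathcal P_s)\asymp n^{-(s+1)/(2s+6)},$$
*and $\hat\beta_\tau$ attains this rate.*

**Theorem 2.3.** *(i) Let $d=1$, and define*
$$\omega(\epsilon)=\sup\big\{Eg(X):\ 0\le g\le1,\ E\{g(X)(X-\mu)\}=0,\ E\{g(X)(X-\mu)^2\}\le\epsilon\big\}.$$
*Then $\mathcal R_n(\mathcal P)\asymp\mathcal R_n(\mathcal P_0)\asymp\omega(n^{-1/2})$, and $\hat\beta_\tau$ attains this rate.*

*(ii) If $d\ge2$ and C2 holds, then $\inf_n\mathcal R_n(\mathcal P)>0$.*

With one covariate, the rate is thus $n^{-1/2}$ if the support has a gap at $\mu$ and $n^{-1/6}$ under C2. If $\mu$ is an atom, the risk does not tend to zero. Part (ii) comes from data on a ruled surface, for which the slopes are non-unique on a whole interval of levels.

**Remark 2.2.** The exponent in Theorem 2.2 can be read as follows. Suppose that, over some range of $y$, the conditional density has size $\delta^s$ on a slab of width $\delta$ through $\mu$ and is negligible elsewhere. The fitted planes cross this range during a set of levels of length $\delta^{s+1}$. Meanwhile the curvature of $R_u$ against tilting is only $\delta^{s+3}$. When $\delta^{s+3}=n^{-1/2}$, one sampling error tilts all these planes in the same direction by a constant amount.

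**Remark 2.3.** The estimator (2.3) does not use $s$. Also, Theorems 2.1–2.3 and 3.1 use only that $J_\tau$ is bounded, nonnegative, and bounded away from zero on $[1/4,3/4]$. They therefore cover the usual trimmed means of regression quantiles.

## 3. Semi-supervised learning

### 3.1. Data representation

In this section $d=1$ and the law of $X$ is unknown. Besides $n\ge2$ labeled pairs, we observe $N\ge0$ further independent copies of $X$. No relation between $n$ and $N$ is assumed.

### 3.2. The estimator

Order the labeled pairs so that $X_1<\dots<X_n$, and put $X_0=-\infty$. Let $\pi_i$ be the fraction of all $n+N$ covariates that lie in $(X_{i-1},X_i]$. Starting from $r_0=0$, define
$$w_i=\min(2/n,\ r_{i-1}+\pi_i),\qquad r_i=r_{i-1}+\pi_i-w_i. \tag{3.1}$$
Each weight is capped at $2/n$, and the excess passes to the next point. Set
$$\check\gamma_u\in\arg\min_\gamma\sum_{i=1}^nw_i\rho_u(Y_i-Z_i^\top\gamma),\qquad\check\beta_\tau=\int_0^1\Pi(\check\gamma_u)J_\tau(u)\,du. \tag{3.2}$$

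The numbers $(n+N)\pi_i$ are the weights of Song, Lin and Zhou (2023) and Jiang and Yu (2023) when their auxiliary vector consists of the indicators of these intervals. Similar weights appear in Loog (2012). The cap prevents a logarithmic loss in our bound.

### 3.3. Large sample properties

**C4**: The density of $X$ lies in $[1/L,L]$ on $[-1,1]$, $f\le L$, and for all $x_0<\dots<x_k$,
$$\sum_{j=1}^k\sup_y|F(y|x_j)-F(y|x_{j-1})|\le L.$$

**C5**: For every $x$, the density $f(\cdot|x)$ is unimodal.

**Remark 3.1.** For a suitable $L$, the conditions on $Y$ hold when $Y=h(X)+\varepsilon$, where $h$ has bounded variation and $\varepsilon$ is independent noise with a bounded unimodal density. Under C4, $c_0$ is bounded below in terms of $L$, so one $A$ serves the whole class.

**Theorem 3.1.** *Let $L\ge5$. Over all joint laws satisfying C1, C4 and C5,*
$$\inf_{\hat\beta}\sup E|\hat\beta-\beta_\tau|\asymp n^{-1/3}+(n+N)^{-1/6},$$
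*and $\check\beta_\tau$ attains this rate. The constants depend only on $\tau$, $L$ and $A$.*

### 3.4. Comparison of the supervised and semi-supervised rates

The supervised rate in this class is $n^{-1/6}$. It improves to $N^{-1/6}$ for $n\le N\le n^2$ and then stays at $n^{-1/3}$. Thus $n^2$ unlabeled points double the exponent.

Condition C5 cannot be dropped. For large $L$, the laws used for Theorem 2.2 with $d=1$ and $s=0$ satisfy C4, and they force the rate $n^{-1/6}$ for every $N$. Unimodality gives $F(1-F)\le2f$, so the noise from the labels is small in the directions in which $R_u$ is flat. The remaining noise comes from sampling $X$, and unlabeled data reduce it.

## 4. An exactly solvable example

Slow convergence also occurs at a fixed law. Let $X$ be uniform on $[-1,1]$ and $Y=B|X|$, where $B$ is an independent fair sign. This is the equal mixture of the regression lines $y=x$ and $y=-x$. The slope of $\beta_\tau$ is zero for every $\tau$.

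**Theorem 4.1.** *Let $\hat b_\tau$ be the slope of (2.3), computed from exact regression quantiles. Then*
$$n^{1/4}\hat b_\tau\xrightarrow{L}2\cdot3^{-1/4}J_\tau(1/2)\operatorname{sign}(U)|U|^{1/2},\qquad U\sim N(0,1).$$

At $\tau=1/2$ the true conditional extremile is $E(Y|X)=0$. It is linear, and least squares estimates it at rate $n^{-1/2}$. Linearity of the extremile alone therefore does not make the integrated estimator $\sqrt n$-consistent.

## 5. Conclusion

Under misspecification, integration over levels protects the fitted extremile at the covariate mean. It protects the slopes only when $\Delta>0$. This does not contradict the theorems of Jiang and Yu, which concern a fixed basis and a nonsingular Hessian. It shows that their rate cannot hold uniformly once these restrictions are removed, and it identifies the rate that replaces it.

We have assumed bounded data. The exact rate for arbitrary designs with $d\ge2$, and the extension of Theorem 3.1 to several covariates, remain open.

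## Appendix A. Proofs of the theorems

### A.1. Preliminaries

We use the identities
$$\rho_u(Y-y_2)-\rho_u(Y-y_1)=\int_{y_1}^{y_2}\{I(Y\le y)-u\}\,dy, \tag{A.1}$$
$$\rho_u(y+t)+\rho_u(y-t)-2\rho_u(y)=(|t|-|y|)_+, \tag{A.2}$$
$$R_{u+h}(\gamma)=R_u(\gamma)+h(EY-m^\top\gamma). \tag{A.3}$$
By (A.1), $E[Z\{F(Z^\top\gamma|X)-u\}]$ is a subgradient of $R_u$ at $\gamma$. It is the gradient when $F(\cdot|x)$ is continuous.

Let $P_n$ be the empirical measure. By (A.1) again, $\hat R_u-R_u$ is $\epsilon_n$-Lipschitz for every $u$, where
$$\epsilon_n=n^{-1/2}+|(P_n-P)Z|+\sup_\gamma|(P_n-P)ZI(Y\le Z^\top\gamma)|.$$
The expected supremum of $|P_n-P|$ over a uniformly bounded VC-subgraph class is at most $Cn^{-1/2}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Hence $E\epsilon_n\le Cn^{-1/2}$.

Call a path $\tilde\gamma$ an *$\epsilon$-solution* if there are $\sigma_u\ge0$ with $\int_0^1\sigma_u\,du\le\epsilon^2$ such that
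$$R_u(\tilde\gamma_u)\le R_u(\gamma)+\epsilon|\tilde\gamma_u-\gamma|+\sigma_u\quad\text{for all }u,\gamma. \tag{A.4}$$
The path in (2.2) is an $\epsilon_n$-solution. Moreover,
$$|\hat\beta_\tau-\beta_\tau|\le C\mathcal D(\tilde\gamma),\qquad\mathcal D(\tilde\gamma)=\int_0^1\min(1,|\tilde\gamma_u-\gamma_u|)\,du. \tag{A.5}$$

Lower bounds use Le Cam's two-point inequality. If two laws of the data are within total variation $1/2$, then under one of them any estimator has mean error at least a quarter of the distance between the two parameter values.

**Lemma A.1.** *Let $R,R'$ be convex functions minimized at $\gamma,\gamma'$.*

*(a) If $R'-R$ is affine near $\gamma$ with gradient $w$, then $w^\top(\gamma'-\gamma)\le0$.*

*(b) Suppose that $R(\gamma+v)\ge R(\gamma)+\lambda|v|^2$ for $|v|\le\varrho$, and that $R'-R$ is $\eta$-Lipschitz on this ball, with $\eta<\lambda\varrho$. Then $|\gamma'-\gamma|\le\eta/\lambda$.*

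**Proof.** By convexity, $R'(\gamma+v)\le R'(\gamma)$ for $v$ on the segment from $0$ to $\gamma'-\gamma$. For (a), take $v$ small. For (b), take $|v|=\min(\varrho,|\gamma'-\gamma|)$, which gives $\lambda|v|^2\le\eta|v|$. ∎

**Proof of Proposition 2.1.** By (A.3), $V$ is concave with supergradient $EY-m^\top\gamma_u$. By (2.1), it vanishes at $0$ and $1$, and $|V'|\le2$. Integration by parts gives the identity.

In the identity, replace $EY$ by $P_nY$ and $V(u)$ by $\min_{|\gamma|\le A}\hat R_u(\gamma)$. The latter has error at most $|\hat R_u(0)-R_u(0)|+A\epsilon_n$. Since $J_\tau$ is bounded and monotone, the upper bound follows.

For the lower bound, let $Y$ be independent of $X$ with density $\phi(y-t)^2$, where $\phi$ is smooth and supported in $[-1/2,1/2]$. A shift by $t$ changes $m^\top\beta_\tau$ by $t$ and has squared Hellinger distance $O(t^2)$. Compare $t=0$ with $t=cn^{-1/2}$. ∎

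### A.2. Upper bounds in Section 2

The first lemma shows that $R_u$ can be nearly flat only on a small set of levels.

**Lemma A.2.** *Assume C2 and C3, and let $\kappa=(s+3)/(s+1)$. There is a function $M\ge1$ on $(0,1)$ such that $\operatorname{Leb}\{M>\lambda\}\le C/\lambda$ and, with $\theta=|\gamma-\gamma_u|$,*
$$R_u(\gamma)-V(u)\ge cM(u)^{-\kappa}\,\theta\min(1,\theta)\quad\text{for all }\gamma.$$
*The constants depend on the design only through the bounds in C2.*

**Proof.** The measure $\nu=-V''$ on $(0,1)$ has mass at most $4$. Put
$$M(u)=1/u_*+\sup_{h>0}h^{-1}\nu\big((u-h,u+h)\big).$$
The tail bound is the Hardy–Littlewood maximal inequality. Also,
$$V(u+h)+V(u-h)\ge2V(u)-M(u)h^2\quad\text{for }0<h\le u_*.$$

Fix $u$ with $M=M(u)<\infty$. By convexity it suffices to treat $0<\theta\le1$. Write
$$e=R_u(\gamma)-V(u),\quad v=(\gamma-\gamma_u)/2,\quad\bar\gamma=\gamma_u+v,\quad T=|Y-Z^\top\bar\gamma|.$$
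By (A.2),
$$E(|v^\top Z|-T)_+=R_u(\gamma)+R_u(\gamma_u)-2R_u(\bar\gamma)\le e. \tag{A.6}$$
For $0<t\le1/2$ and $h=t/M$, (A.3) gives
$$R_u(\bar\gamma+te_0)+R_u(\bar\gamma-te_0)\ge V(u+h)+V(u-h)+2ht\ge2V(u)+t^2/M.$$
Since $2R_u(\bar\gamma)\le2V(u)+e$, (A.2) yields
$$E(t-T)_+\ge t^2/M-e. \tag{A.7}$$

Take $t=\delta|v|$ with $0<\delta\le1/(16d)$, and define
$$g(x)=t^{-2}E\{(t-T)_+\mid X=x\}=\int(1-|y|)_+f(z^\top\bar\gamma+ty|x)\,dy.$$
As $\bar\gamma$ is bounded, $g$ has Hölder norm at most $C$. Let $\mathcal S=\{x:|v^\top z|<\delta|v|\}$. Then (A.6) and (A.7) give
$$E\{g(X)I(X\notin\mathcal S)\}\le e/t^2,\qquad Eg(X)\ge1/M-e/t^2. \tag{A.8}$$

We claim that
$$Eg(X)\le C\delta^{s+1}+CE\{g(X)I(X\notin\mathcal S)\}. \tag{A.9}$$
If all slope coordinates of $v$ are at most $|v|/(4d)$ in absolute value, then $\mathcal S$ misses the cube and the claim is trivial. Otherwise, consider lines in the direction of a coordinate that exceeds this bound.

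On each such line, $\mathcal S$ lies in an interval $I\subset[-1,1]$ of length $8d\delta$. There is an adjacent interval $I'\subset[-1,1]$ of the same length. On $I\cup I'$, the function $g$ is within $C\delta^s$ of a polynomial $p$ of degree less than $s$, with $p=0$ if $s=0$. Equivalence of norms on polynomials gives $\int_I|p|\le C\int_{I'}|p|$. Hence $\int_Ig\le C\int_{I'}g+C\delta^{s+1}$. Fubini's theorem and C2 prove (A.9).

Combining (A.8) and (A.9) gives $1/M\le C\delta^{s+1}+Ce/(\delta\theta)^2$. Choose $\delta=cM^{-1/(s+1)}$ with $c$ small. Then $e\ge c\theta^2M^{-\kappa}$. ∎

The tail bound on $M$ implies that, for $k>1$ and $\eta>0$,
$$\int_0^1\min(1,\eta M^k)\,du=\int_0^1\operatorname{Leb}\{M>(t/\eta)^{1/k}\}\,dt\le C\eta^{1/k}. \tag{A.10}$$

**Proof of Theorem 2.2, upper bound.** Let $\tilde\gamma$ be an $\epsilon$-solution and $\theta=|\tilde\gamma_u-\gamma_u|$. By (A.4), either $\theta\le\sigma_u/\epsilon$ or $R_u(\tilde\gamma_u)-V(u)\le2\epsilon\theta$. Lemma A.2 therefore gives
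$$\min(1,\theta)\le\sigma_u/\epsilon+\min(1,C\epsilon M^\kappa).$$
By (A.10), $\mathcal D(\tilde\gamma)\le C\epsilon^{1/\kappa}$. Now use (A.5) and Jensen's inequality. ∎

The next lemma needs no density for $X$ or $Y$.

**Lemma A.3.** *Let $\tilde\gamma$ be an $\epsilon$-solution. If $\Delta>0$, then $\mathcal D(\tilde\gamma)\le C\epsilon$. If $d=1$, then $\mathcal D(\tilde\gamma)\le C\omega(\epsilon)$.*

**Proof.** Constant functions $g$ show that $\omega(\epsilon)\ge\min(1,\epsilon)$. We may thus assume $\epsilon<c_0/16$.

*Step 1: smoothing.* Add independent $N(0,\epsilon^4)$ noise to $Y$, and mark the resulting objects by $\circ$. Then $|R_u^\circ-R_u|\le\epsilon^2$ and $\nabla R_u^\circ=S-um$, where
$$S(\gamma)=E\{ZF^\circ(Z^\top\gamma|X)\},\qquad H(\gamma)=\nabla S(\gamma)=E\{f^\circ(Z^\top\gamma|X)ZZ^\top\}.$$
The matrix $H$ is continuous and positive definite. So $S$ is a diffeomorphism onto an open set. Let $\Gamma=S^{-1}$.

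Let $\mathcal I=\{u:u_*\ge8\epsilon/c_0\}$. For $u\in\mathcal I$ and $|\zeta|\le4\epsilon$, the function $R_u^\circ(\gamma)-\zeta^\top\gamma$ is at least $u_*(c_0|\gamma|/2-2)$. It is at most $3u_*$ at one of $\pm e_0$. Hence it has a minimizer, which is $\Gamma(um+\zeta)$, and $|\Gamma(um+\zeta)|\le10/c_0$.

Write $\operatorname{av}$ for the average over $|\zeta|\le4\epsilon$, and put
$$\Lambda=\int_{\mathcal I}\operatorname{av}\nabla\Gamma(um+\zeta)\,du.$$
Since $\nabla\Gamma(um+\zeta)m$ is the derivative of $\Gamma(um+\zeta)$ in $u$,
$$|\Lambda m|\le20/c_0. \tag{A.11}$$

*Step 2: reduction to the trace of $\Lambda$.* Fix $u\in\mathcal I$. Abbreviate $\Gamma=\Gamma(um+\zeta)$, $\bar\Gamma=\operatorname{av}\Gamma$ and $w=\tilde\gamma_u-\bar\Gamma$. Convexity and (A.4) give
$$\zeta^\top(\tilde\gamma_u-\Gamma)\le R_u^\circ(\tilde\gamma_u)-R_u^\circ(\Gamma)\le\epsilon|\tilde\gamma_u-\Gamma|+\sigma_u+2\epsilon^2.$$
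On the cap $\{\zeta^\top w\ge2\epsilon|w|\}$, this implies
$$\epsilon|w|\le5\epsilon|\Gamma-\bar\Gamma|+\sigma_u+2\epsilon^2.$$
The cap is at least a fixed fraction of the ball. Average over it and apply the $L^1$ Poincaré inequality on the ball. Since $\nabla\Gamma$ is positive definite, we obtain
$$|\tilde\gamma_u-\bar\Gamma|\le C\epsilon\operatorname{av}\operatorname{tr}\nabla\Gamma+\sigma_u/\epsilon+2\epsilon.$$
The same bound holds for $\gamma_u$, which also satisfies (A.4). Therefore
$$\mathcal D(\tilde\gamma)\le C\epsilon(1+\operatorname{tr}\Lambda). \tag{A.12}$$

*Step 3: the case $\Delta>0$.* We use a determinant expansion of the kind that Ben-Tal and Teboulle (1990) used for weighted least squares. For independent copies $Z_1,\dots,Z_d$ of $Z$, define $v$ by $v^\top y=\det(y,Z_1,\dots,Z_d)$. By the Cauchy–Binet formula, the adjugate of $H$ is
$$\operatorname{adj}H(\gamma)=\frac1{d!}E\Big\{vv^\top\prod_{i=1}^df^\circ(Z_i^\top\gamma|X_i)\Big\}.$$
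If $v\ne0$, then $X_1,\dots,X_d$ span the hyperplane $\{x:v^\top z=0\}$. This hyperplane meets the cube and is at distance at least $\Delta$ from $\mu$. Hence $|v|^2\le(d+1)\Delta^{-2}(v^\top m)^2$.

It follows that $\operatorname{tr}H^{-1}\le Cm^\top H^{-1}m$ at every $\gamma$. By (A.11), $\operatorname{tr}\Lambda\le C$, and (A.12) gives the first claim.

*Step 4: the case $d=1$.* We can write $\epsilon\Lambda=\int k(y)\nabla\Gamma(y)\,dy$, where
$$k(y)=(16\pi\epsilon)^{-1}\operatorname{Leb}\{u\in\mathcal I:|y-um|\le4\epsilon\}\le1.$$
On $2\times2$ matrices the adjugate is linear, and $\operatorname{adj}(H^{-1})=H/\det H$. The substitution $y=S(\gamma)$ therefore gives
$$\epsilon\operatorname{adj}\Lambda=E\{g(X)ZZ^\top\},\qquad g(x)=\iint k\{S(a,b)\}f^\circ(a+bx|x)\,da\,db.$$
The integrand vanishes unless $|b|\le10/c_0$. Integrating first in $a$ shows that $0\le g\le20/c_0$.

Taking traces gives $\epsilon\operatorname{tr}\Lambda\le2Eg(X)$. The vector $(\operatorname{adj}\Lambda)(-\mu,1)^\top$ has the same length as $\Lambda m$. So (A.11) gives
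$$|E\{g(X)(X-\mu)\}|+E\{g(X)(X-\mu)^2\}\le C\epsilon.$$
Add to $g$ a multiple, at most $C\epsilon$, of $I(x>\mu)$ or $I(x<\mu)$ so that the first of these expectations vanishes. After division by a constant, the result is feasible for $\omega(\epsilon)$. Thus $Eg(X)\le C\omega(\epsilon)$, and (A.12) gives the second claim. ∎

**Proof of Theorems 2.1 and 2.3(i), upper bounds.** Combine Lemma A.3 with (A.5). The function $\omega$ is nonnegative, nondecreasing and concave, so $E\omega(\epsilon_n)\le C\omega(n^{-1/2})$. ∎

### A.3. Lower bounds in Section 2

**Lemma A.4.** *Let $0\le g\le1$ have Hölder norm of order $s$ at most one, and suppose that $H=E\{g(X)ZZ^\top\}$ is nonsingular. For every unit vector $\ell$,*
$$\mathcal R_n(\mathcal P_s;\ell)\ge c\,\frac{\ell^\top H^{-1}\ell}{|H^{-1}m|}\min\Big(n^{-1/2},\frac1{|H^{-1}\ell|}\Big)-Cn^{-1/2},$$
*where $c$ and $C$ do not depend on $g$ or $\ell$.*

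**Proof.** We construct a response in $[-T-3,T+3]$, where $T\ge4$ is a constant chosen below. Dividing it by $T+3$ changes only constants. Choose three smooth functions:

- a symmetric distribution function $F_0$ whose density $f_0$ is positive exactly on $1<|y|<T+3$, with the restriction of $F_0$ to $[-4,4]$ fixed before $T$;
- a function $K$ supported in $[-3,3]$, with $K(y)=ky$ on $[-2,2]$, scaled so that $k>0$ and $f_0+K'\ge0$;
- a function $\chi$ equal to $1$ on $[-T,T]$ and to $0$ outside $[-T-1,T+1]$.

For $0\le t\le t_0$, with $t_0$ a small constant,
$$F^t(y|x)=F_0(y)+g(x)K(y)+t\,z^\top\Sigma^{-1}\ell\,\chi(y)$$
is a conditional distribution function. Its density has Hölder norm at most $C$. The $\chi^2$-divergence of the joint law at $t$ from that at $0$ is at most $Ct^2$.

The difference $R_u^t-R_u^0$ is $Ct$-Lipschitz. It has gradient $t\ell$ on the open set $O=\{\gamma:\max_{x\in[-1,1]^d}|z^\top\gamma|<T\}$.

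We first show that
$$\ell^\top(\gamma_u^0-\gamma_u^t)\ge-Ct\quad\text{for all }u. \tag{A.13}$$
Suppose that $F_0(-3)\le u\le F_0(3)$. Put $\eta=F_0(4)-F_0(3)$ and $W=Z^\top\gamma_u^0$. The first-order condition gives
$$0=E[W\{F^0(W|X)-u\}]\ge\eta(E|W|-4)-4.$$
Thus $|\gamma_u^0|\le8/(\eta c_0)$. Choose $T$ so large that this ball lies in $O$. Lemma A.1(a) then gives (A.13).

For every other level, $u=F_0(a)$ with $3<|a|<T+3$. The unique minimizer of $R_u^0$ is $ae_0$, and the Hessian there is $f_0(a)\Sigma$. There are three cases.

- If $|a|<T$, Lemma A.1(a) applies.
- If $T\le|a|\le T+1$, the curvature is bounded below on a ball of fixed radius. Lemma A.1(b) gives $|\gamma_u^t-\gamma_u^0|\le Ct$.
- If $|a|>T+1$, then $R_u^t-R_u^0$ is constant near $ae_0$, so $\gamma_u^t=\gamma_u^0$.

This proves (A.13).

For $|\gamma|<(d+1)^{-1/2}$ we have
$$\nabla R_u^t(\gamma)=(1/2-u)m+kH\gamma+t\ell.$$
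Suppose that $|u-1/2|\le c/|H^{-1}m|$ and $t\le c/|H^{-1}\ell|$. Then the unique minimizer is $\gamma_u^t=(kH)^{-1}\{(u-1/2)m-t\ell\}$, and
$$\ell^\top(\gamma_u^0-\gamma_u^t)=t\,\ell^\top H^{-1}\ell/k.$$
Since $|H^{-1}m|\ge1/(d+1)$, these levels lie in $[1/4,3/4]$ when $c$ is small. Together with (A.13), this shows that the two values of $\ell^\top\beta_\tau$ differ by at least
$$ct\,\ell^\top H^{-1}\ell/|H^{-1}m|-Ct.$$
Take $t=c\min(n^{-1/2},1/|H^{-1}\ell|)$ and apply Le Cam's inequality. ∎

**Proof of Theorem 2.1, lower bound.** Let $\ell$ be a top eigenvector of $H^{-1}$. Lemma A.4 gives
$$\liminf_n\sqrt n\,\mathcal R_n(\mathcal P_s)\ge c\|H^{-1}\|/|H^{-1}m|-C.$$
The ratio is unchanged by scaling $g$, so any smooth positive $g$ may be used.

Let affinely independent support points $x_1,\dots,x_d$ span a hyperplane within distance $\eta$ of $\mu$. A unit vector $v$ orthogonal to $z_1,\dots,z_d$ satisfies $|v^\top m|\le\eta$. The matrix $H_\lambda=\sum_iz_iz_i^\top+\lambda\Sigma$ is a limit of admissible matrices: take for $g$ the constant $\lambda>0$ plus normalized bumps at the $x_i$.

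As $\lambda\downarrow0$, we have $\lambda H_\lambda^{-1}\to vv^\top/(v^\top\Sigma v)$. The ratio therefore tends to $1/|v^\top m|\ge1/\eta$, possibly infinity. If $\Delta=0$, then $\eta$ is arbitrarily small. ∎

**Proof of Theorem 2.2, lower bound.** Use orthonormal coordinates $y_1,\dots,y_d$ on the covariate space, centered at $\mu$, with the first axis pointing to the given point $x$. Let $\phi\ge0$ be a nonzero smooth function supported in $(0,r)$, where $r$ is a small constant. For $\sigma\in\{-1,1\}^d$, put
$$g_\sigma=\phi(\sigma_1y_1/\delta)\prod_{j>1}\phi(\sigma_jy_j).$$
By C2, $Eg_\sigma\asymp\delta$.

The barycenters of the measures $g_\sigma\,dP_X$ lie one in each open orthant. No hyperplane strictly separates them from $\mu$. Hence $\mu$ is a convex combination of them, with weights $\lambda_\sigma$. For small $c$,
$$g=c\delta^{s+1}\sum_\sigma\lambda_\sigma g_\sigma/Eg_\sigma+c\delta^{s+3}$$
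is admissible in Lemma A.4, and $E(gZ)=(Eg)m$. Consequently,
$$|H^{-1}m|=1/Eg\le C\delta^{-s-1},\qquad\|H^{-1}\|\le C\delta^{-s-3}.$$

Let $v$ be the coefficient vector of the affine function $y_1$, and let $\ell=z/|z|$. Then $v^\top\ell\ne0$ and $v^\top Hv\le C\delta^{s+3}$. By the Cauchy–Schwarz inequality,
$$\ell^\top H^{-1}\ell\ge(v^\top\ell)^2/(v^\top Hv)\ge c\delta^{-s-3}.$$
With $\delta^{s+3}=n^{-1/2}$, Lemma A.4 gives the lower bound $c\delta^{s+1}-C\delta^{s+3}$. ∎

**Proof of Theorem 2.3(i), lower bound.** Put $\epsilon=n^{-1/2}$, and let $g_0$ be feasible for $\omega(\epsilon)$. Apply Lemma A.4 with $s=0$, $g=(g_0+\epsilon)/2$ and $\ell=(0,1)^\top$. Here
$$v=E\{g(X)(X-\mu)^2\}\asymp\epsilon,\qquad H^{-1}\ell=(-\mu,1)^\top/v,\qquad H^{-1}m=e_0/Eg.$$
It follows that $\mathcal R_n(\mathcal P_0)\ge c\,\omega(\epsilon)-C\epsilon$. Proposition 2.1 gives $\mathcal R_n(\mathcal P_0)\ge c\epsilon$. The two bounds together prove the claim. ∎

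**Proof of Theorem 2.3(ii).** Write $x'=x-\mu$, let $p$ be the density of $X$, and let $\ell$ select the coefficient of $x_2$. For small constants $r$ and $c$, put
$$\pi(x)=c\,I(|x'|\le r,\ |x_2'|<|x_1'|)/p(x)\le1/2.$$
Under the law $P^t$, given $X=x$, let $Y=x_2'/(2x_1')$ with probability $\pi(x)$. Let $Y=\mp1$ with probability $\{1-\pi(x)\}/2\pm t\,z^\top\Sigma^{-1}\ell$. Set $u_0=\{1-E\pi(X)\}/2$.

For $|a|<1/2$ and $|\theta|\le1/10$, define $\gamma$ by $z^\top\gamma=a+\theta(x_2'-2ax_1')$. This plane takes values in $[-0.9,0.9]$ on the cube. On the event $|Y|<1$,
$$Y-Z^\top\gamma=(Y-a)(1-2\theta X_1').$$
Hence $I(Y\le Z^\top\gamma)=I(Y\le a)$ almost surely.

Both $\pi p$ and $x_2'/x_1'$ are invariant under $x'\mapsto-x'$. Therefore $E^0\{ZI(Y\le a)\}=um$, where $u=P^0(Y\le a)$. So all these planes minimize $R_u^0$, and as $a$ varies the levels fill $(u_0,1-u_0)$.

Near these planes, $R_u^t-R_u^0$ has gradient $t\ell$. Apply Lemma A.1(a) at $\theta=\mp1/10$. For all small $t>0$ it gives
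$$\ell^\top\gamma_u^t\le-1/10,\qquad\ell^\top\gamma_u^{-t}\ge1/10,\qquad u\in(u_0,1-u_0).$$

Now let $u<u_0$. The subdifferential of $R_u^0$ at $-e_0$ contains $E[Z\{q(X)-u\}]$ for every function $q$ with $0\le q\le(1-\pi)/2$. The choice $q=u(1-\pi)/(2u_0)+z^\top\Sigma^{-1}\zeta$ shows that it contains every small vector $\zeta$. Since $R_u^t-R_u^0$ is $C|t|$-Lipschitz, $-e_0$ is the unique minimizer of $R_u^t$ once $|t|$ is small enough, depending on $u$. The same argument applies to $e_0$ when $u>1-u_0$.

By (2.1) and bounded convergence, the values of $\ell^\top\beta_\tau$ under $P^t$ and $P^{-t}$ stay a fixed distance apart as $t\downarrow0$. For each $n$, the total variation between the two sampling laws tends to zero. Le Cam's inequality completes the proof. ∎

### A.4. Proof of Theorem 3.1

**To establish the upper bound.** Let $\check R_u$ be the objective in (3.2), and let $\bar R_u$ be its expectation given all covariates. All $w_i$ are positive, so both functions are convex and coercive.

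*Step 1: the weights.* Let $G$ be the distribution function of $X$, and let $\hat G$ be its empirical version from all $n+N$ points. Put $W(x)=\sum_{X_i\le x}w_i$. Solving the recursion (3.1) shows that, if exactly $i$ labeled points are at most $x$,
$$\hat G(x)-W(x)=\max_{0\le j\le i}\{\hat G(x)-\hat G(X_j)-2(i-j)/n\}\ge0.$$

Fix $x$. Let $S_k$ count the labeled points among the $k$ pooled points nearest to $x$ on its left. Given the unordered pooled sample, $S_k$ is hypergeometric with mean $kn/(n+N)$.

Suppose that $\hat G(x)-W(x)>t/n$ with $t>0$. Then for some integer $j\ge0$, the count $S_{k_j}$ is defined and is at most $j$, where $k_j=\lceil(t+2j)(n+N)/n\rceil$. The Chernoff bound $P(S\le ES/2)\le e^{-ES/8}$ holds for sampling without replacement (Hoeffding, 1963). So this event has probability at most $\sum_{j\ge0}e^{-(t+2j)/8}$. Consequently,
$$\sup_xE|W(x)-G(x)|\le C\{n^{-1}+(n+N)^{-1/2}\}. \tag{A.14}$$

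We have
$$\nabla(\bar R_u-R_u)(\gamma)=\int z\{F(z^\top\gamma|x)-u\}\,d(W-G)(x).$$
By C4, the variation measure of the integrand is dominated by one nonrandom measure $\nu$ of mass at most $C$, for all $u$ and all $|\gamma|\le A+1$. Its possible discontinuities form a fixed countable set, which the sample avoids almost surely. Integration by parts shows that $\bar R_u-R_u$ is $\epsilon$-Lipschitz on this ball, where
$$\epsilon=C|W(1)-1|+\int|W-G|\,d\nu.$$
By (A.14), $E\epsilon\le C\{n^{-1}+(n+N)^{-1/2}\}$.

*Step 2: the variance.* In Steps 2 and 3 we condition on the covariates. By C5, $F\le2f$ to the left of a mode and $1-F\le2f$ to its right. Hence, for $y\le y'$,
$$F(y|x)\{1-F(y'|x)\}\le2f\{(y+y')/2\mid x\}.$$
The left side is the conditional covariance of $I(Y\le y)$ and $I(Y\le y')$. Integrating this covariance over a square and using (A.1) gives
$$\operatorname{Var}\{\rho_u(Y-a-t)-\rho_u(Y-a+t)\mid X\}\le8E\{(|t|-|Y-a|)_+\mid X\}.$$
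Let $\gamma^*$ minimize $\bar R_u$. By (A.2) and $w_i\le2/n$,
$$
\begin{aligned}
\operatorname{Var}\{\check R_u(\gamma)-\check R_u(\gamma^*)\}
&\le\frac{16}n\Big\{\bar R_u(\gamma)+\bar R_u(\gamma^*)-2\bar R_u\Big(\frac{\gamma+\gamma^*}2\Big)\Big\}\\
&\le\frac{16}n\{\bar R_u(\gamma)-\bar R_u(\gamma^*)\}.
\end{aligned}\tag{A.15}
$$

*Step 3: localization.* Move the origin to $\gamma^*$, and subtract constants so that both functions vanish there. For $e>0$, let $\mathcal K=\{\bar R_u\le e\}$. By John's ellipsoid theorem, after a linear change of coordinates there is a point $o$ such that $B(o,1)\subset\mathcal K\subset B(o,2)$, where $B$ denotes a closed disc.

Let $Q$ be a square inscribed in $B(o,1)$. Then $Q/8$ contains $B(o/8,1/12)$, and $\bar R_u\le e/8$ on $Q/8$. Consider the four vertices of $Q/8$ and a $1/25$-net of $\partial\mathcal K$ of bounded size. By (A.15) and Chebyshev's inequality, $|\check R_u-\bar R_u|\le e/8$ at all these points with probability at least $1-C/(ne)$.

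On this event, $\check R_u\ge7e/8$ on the net. Also $\check R_u\le e/4$ on the convex hull of $Q/8$ and $\check\gamma_u$, by convexity.

Suppose that $|\check\gamma_u-o|>10$. Then the segment from $o/8$ to $\check\gamma_u$ meets $\partial\mathcal K$ in its first half. The hull contains the disc of radius $1/24$ about the meeting point, and hence a point of the net. This is a contradiction. Thus
$$\check\gamma_u\in o+10(\mathcal K-o), \tag{A.16}$$
which is an affine invariant statement.

*Step 4: integration.* Return to the original coordinates. For $\gamma\in\mathcal K$, let $\gamma'$ be the point on the segment from $\gamma_u$ to $\gamma$ at distance $\theta=\min(1,|\gamma-\gamma_u|)$ from $\gamma_u$. By convexity, $\bar R_u(\gamma')\le\bar R_u(\gamma_u)+e$. Step 1 and Lemma A.2 with $s=0$ give $cM^{-3}\theta^2\le\epsilon\theta+e$. Hence
$$\theta\le\eta:=C\big(\epsilon M^3+\sqrt{eM^3}\big).$$
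If $\eta<1$, then $\mathcal K\subset B(\gamma_u,\eta)$. In either case, (A.16) implies $\min(1,|\check\gamma_u-\gamma_u|)\le21\eta$.

Take $e=\lambda^2/n$, integrate the tail bound $\min(1,C/\lambda^2)$ over $\lambda$, and average over the covariates. The result is
$$E\min(1,|\check\gamma_u-\gamma_u|)\le C\min\{1,\ M(u)^3E\epsilon+n^{-1/2}M(u)^{3/2}\}.$$
By (A.10), the integral over $u$ is at most $C(E\epsilon)^{1/3}+Cn^{-1/3}$. This proves the upper bound.

**To establish the lower bound.** Let $\delta\le1/8$, and let $\psi$ be a unimodal density that is positive exactly on $(-1/4,1/4)$. Given $X=x$, let $Y$

- be uniform on $[-1,-1/2]$ if $|x|>1/2$;
- be uniform on $[1/2,1]$ if $\delta<|x|\le1/2$;
- have density $\psi(y-\theta x)$ if $|x|\le\delta$, where $\theta\in\{0,1/4\}$.

First let $X$ be uniform. For $u\in(1/2,1/2+\delta)$, the first-order condition holds at $\gamma_u=(a_u,\theta)$, where $a_u$ is the $(u-1/2)/\delta$ quantile of $\psi$. For $u<1/2$ or $u>1/2+\delta$, it holds at a horizontal line inside one of the two bands, which does not depend on $\theta$. The Hessians are positive definite, so these minimizers are unique.

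*The term $n^{-1/3}$.* Take $\psi(y)=4\cos^2(2\pi y)$ on $(-1/4,1/4)$, and compare the two values of $\theta$. The slopes of $\beta_\tau$ differ by at least $c\delta$. Since $\sqrt\psi$ is Lipschitz, the squared Hellinger distance for one labeled pair is at most $C\delta^3$. The unlabeled data have the same law in both cases. Choose $\delta=cn^{-1/3}$.

*The term $(n+N)^{-1/6}$.* Take $\theta=0$ and $\psi$ uniform. Compare the uniform design with the design of density $\{1+txI(|x|>1/2)\}/2$, where $t=\delta^3/2$. This changes $R_u$ by a $Ct$-Lipschitz function. On $\{|a|+|b|<1/2\}$, the change is $7t(1-u)b/24$.

By Lemma A.1(a), the new slope is nonpositive for every $u\in(1/2,1/2+\delta)$. When $|a_u|\le1/8$, the first-order condition holds at $(a_u,b)$ with
$$2b\delta^3/3+7t(1-u)/24=0.$$
So the new slope is $b=-7(1-u)/32$ on a set of levels of length $\delta/2$.

At each remaining level, Lemma A.1(b) bounds the change by $Ct$, unless the level is within $Ct$ of $\{0,1/2,1/2+\delta,1\}$. Those exceptional levels contribute at most $Ct$ by (2.1). The slopes of $\beta_\tau$ therefore differ by at least $c\delta-C\delta^3$.

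Each of the $n+N$ observations has $\chi^2$-divergence at most $t^2$. Choose $\delta=c(n+N)^{-1/6}$. All the laws used satisfy C4 and C5 with $L=5$, and Le Cam's inequality completes the proof. ∎

### A.5. Proof of Theorem 4.1

Write $\gamma=(a,b)$ and $u=1/2+t$. We have
$$\rho_{1/2}(Y-y)=\tfrac12(|X|-By)+(By-|X|)_+. \tag{A.17}$$
Taking expectations and using (A.3) gives, for $|a|+|b|<1$,
$$R_u(a,b)-R_u(0,0)=\frac{a^2}{4(1-b^2)}-ta.$$
For $t\ne0$ the unique minimizer is $(2t,0)$. Within distance $u_*$ of it, the excess risk is at least
$$\{(a-2t)^2+a^2b^2\}/4\ge ct^2|\gamma-\gamma_u|^2.$$
By Lemma A.1(b),
$$\min(1,|\tilde\gamma_u-\gamma_u|)\le C\epsilon_n/t^2+I(u_*\le C\epsilon_n).$$
So the levels with $|t|>Tn^{-1/4}$ contribute at most $C/T+o(1)$ to $n^{1/4}\hat b_\tau$ in mean absolute value.

Now fix $v\ne0$, and put $t=vn^{-1/4}$ and $a=\alpha n^{-1/4}$. Let
$$W_n=\tfrac12\sqrt n\,P_n(BX)\xrightarrow{L}N(0,1/12).$$
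For fixed $|b|<1$, the last term of (A.17), evaluated at $y=a+bX$, has variance $O(|a|^3)$. Hence
$$\sqrt n\{\hat R_u(a,b)-\hat R_u(0,0)\}+W_nb\xrightarrow{p}\frac{\alpha^2}{4(1-b^2)}-v\alpha.$$

Pointwise convergence in probability of convex functions on an open convex set is uniform on compact subsets (Pollard, 1991). Minimizing over $\alpha$, we find that the rescaled profile objective equals
$$v^2(b^2-1)-W_nb+o_p(1),$$
locally uniformly in $|b|<1$. The profile is convex on $\mathbb R$.

By (A.17), the minimizers of $R_{1/2}$ form the segment $\{0\}\times[-1,1]$. Since $\hat R_u\to R_{1/2}$ locally uniformly in probability, convexity shows that $\tilde\gamma_u$ approaches this segment in probability. In particular, $\Pi$ is inactive with probability tending to one. Let $[\cdot]$ denote truncation to $[-1,1]$. The slope of $\tilde\gamma_u$ is therefore $[W_n/(2v^2)]+o_p(1)$.

Apply bounded convergence on $|v|\le T$, and then let $T\to\infty$. This gives
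$$
\begin{aligned}
n^{1/4}\hat b_\tau&=J_\tau(1/2)\int_{\mathbb R}\Big[\frac{W_n}{2v^2}\Big]\,dv+o_p(1)\\
&=2\sqrt2\,J_\tau(1/2)\operatorname{sign}(W_n)|W_n|^{1/2}+o_p(1).
\end{aligned}
$$
The continuous mapping theorem completes the proof. ∎
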